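# Sharp growth conditions for self-adaptive extragradient algorithms solving fixed-point problems and variational inequalities in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inertial subgradient extragradient and Tseng algorithms with nonmonotone step sizes are known to solve a monotone variational inequality with a demicontractive fixed-point constraint when the operator $\mathcal N$ is globally Lipschitz continuous. We assume Lipschitz continuity only on bounded sets, keep the usual solvability, demiclosedness and parameter conditions, and determine how fast $\mathcal N$ may grow. For a positive nondecreasing function $\phi$, strong convergence holds for all operators with $\|\mathcal Nx\|=O(\phi(\|x\|))$ and all summable step-size increments if and only if $\int^\infty dR/\phi(R)=\infty$. For increments proportional to $k^{-\nu}$, $\nu>1$, growth $o(R\log^\nu R)$ is sufficient and growth $O(R\log^\nu R)$ is not. If the increments vanish, or are summable relative to the current step size, growth $R\exp(c\sqrt{\log R})$ guarantees convergence exactly when $c^2<8\log(1/\mu)$ for Tseng's algorithm, and exactly when $c^2<\min\{8\log(1/\mu),4\log(2/\mu)\}$ for the subgradient extragradient algorithm. Here $\mu$ is the safety factor of the step-size rule. All counterexamples are one-dimensional.

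**MSC:** 47H05; 47J20; 47J25; 65K15

**Keywords:** Variational inequalities; Demicontractive mapping; Nonmonotone step size; Osgood condition; Strong convergence

## 1 Introduction

Models in signal recovery and resource allocation often ask for an equilibrium that also meets a fixed-point constraint. Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal N,\mathcal M:\mathcal E\to\mathcal E$. We seek $\varpi^*\in\mathcal D$ such that

$$\langle\mathcal N\varpi^*,r-\varpi^*\rangle\ge0\quad\forall r\in\mathcal D,\tag{VIP}$$

$$\mathcal M\varpi^*=\varpi^*.\tag{FP}$$

The two solution sets are written $\mathrm{VI}(\mathcal D,\mathcal N)$ and $\mathrm{Fix}(\mathcal M)$.

Korpelevich's method [5] for (VIP) projects twice onto $\mathcal D$ in each iteration. Censor et al. [1] replaced the second projection by one onto a half-space, and Tseng [13] replaced it by an explicit correction. With a constant step size, these methods require knowledge of a Lipschitz constant of $\mathcal N$. The rules of [15, 16] estimate the step size from the previous iteration instead, and Liu and Yang [7] allowed it to rise by summable increments $\beth_k$. For Tseng's method, with base point $q_k$ and projected point $r_k$, the rule reads

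$$\hbar_{k+1}=\min\Big\{\hbar_k+\beth_k,\ \frac{\mu\|q_k-r_k\|}{\|\mathcal Nq_k-\mathcal Nr_k\|}\Big\},\qquad 0<\mu<1 .$$

Tan et al. [12] applied such rules to the common solution problem. Kumam, ur Rehman and Kumam [6] combined them with inertia and a shrinkage toward the origin. They proved strong convergence of a subgradient extragradient and a Tseng version for globally Lipschitz continuous $\mathcal N$.

No Lipschitz constant appears in these two algorithms, so one might expect Lipschitz continuity on bounded sets to be enough. Local Lipschitz continuity does suffice for the linesearch-free methods of [8, 10], and other extragradient variants have been designed for generalized smoothness [2, 3]. In [6], however, the global constant is used to show that the step sizes settle, and boundedness of the iterates is deduced afterwards. With only local constants, this argument is circular. This leads to the following question:

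> *How fast may a monotone operator grow before the self-adaptive algorithms of [6] cease to converge, and how does the answer depend on the increments $\beth_k$?*

We answer it under conditions (C1)–(C4) of Sect. 3. In the table, $\phi(R)$ bounds $\|\mathcal Nx\|$ for large $R=\|x\|$, up to a constant factor.

| Increments | Strong convergence always holds | Divergence can occur |
|---|---|---|
| arbitrary summable (Theorem 3.5) | $\int^\infty dR/\phi(R)=\infty$ | $\int^\infty dR/\phi(R)<\infty$ |
| $\beth_1k^{-\nu}$, $\nu>1$ (Theorem 3.6) | $\phi(R)=o(R\log^\nu R)$ | $\phi(R)=R\log^\nu R$ |
| zero, or summable relative to $\hbar_k$ (Theorem 3.7) | $\phi(R)=Re^{c\sqrt{\log R}}$, $c^2<8\kappa$ | $\phi(R)=Re^{\sqrt{8\kappa\log R}}$ |

Here $\kappa=\log(1/\mu)$ for Tseng's algorithm, and $\kappa=\min\{\log(1/\mu),\frac12\log(2/\mu)\}$ for the subgradient extragradient algorithm.

The first row is the condition of Osgood [9] and Wintner [14] that excludes finite-time blow-up for $\dot R=\phi(R)$. It appears because a step size is tested only after it has been used. A step that fails the test can push the iterate outward at a speed of order $\phi$, and the sizes of all such steps have a finite sum. Instability of explicit steps under superlinear growth is a familiar phenomenon (see [4] for Euler's method), but to our knowledge no sharp growth condition was known for these step-size rules.

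Section 2 collects the tools we need. Section 3 states the algorithms and proves the three theorems. Section 4 gives examples.

## 2 Preliminaries

For a nonempty closed convex set $\mathcal C\subset\mathcal E$, the metric projection $P_{\mathcal C}s$ is the unique $r\in\mathcal C$ with $\langle s-r,y-r\rangle\le0$ for all $y\in\mathcal C$. It satisfies

$$\|P_{\mathcal C}s-P_{\mathcal C}s'\|^2\le\langle P_{\mathcal C}s-P_{\mathcal C}s',s-s'\rangle .\tag{2.1}$$

**Definition 2.1** Let $0\le\rho<1$. A mapping $\mathcal M$ with $\mathrm{Fix}(\mathcal M)\neq\emptyset$ is *$\rho$-demicontractive* if

$$\langle\mathcal Ms-s,s-z\rangle\le\tfrac{\rho-1}{2}\|\mathcal Ms-s\|^2\qquad\forall s\in\mathcal E,\ z\in\mathrm{Fix}(\mathcal M).$$

The mapping $I-\mathcal M$ is *demiclosed at zero* if $s_k\rightharpoonup s$ and $s_k-\mathcal Ms_k\to0$ imply $s\in\mathrm{Fix}(\mathcal M)$.

For a $\rho$-demicontractive mapping, $\mathrm{Fix}(\mathcal M)$ is closed and convex. Expanding the square gives, for $\sigma\ge0$ and $z\in\mathrm{Fix}(\mathcal M)$,

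$$\|(1-\sigma)s+\sigma\mathcal Ms-z\|^2\le\|s-z\|^2-\sigma(1-\rho-\sigma)\|\mathcal Ms-s\|^2.\tag{2.2}$$

**Definition 2.2** Let $\phi$ be positive and nondecreasing. The operator $\mathcal N$ *has growth $\phi$* if $\|\mathcal Nx\|=O(\phi(\|x\|))$ as $\|x\|\to\infty$.

**Lemma 2.3** (Minty) *Let $\mathcal N$ be monotone and continuous. A point $z\in\mathcal D$ lies in $\mathrm{VI}(\mathcal D,\mathcal N)$ if and only if $\langle\mathcal Ny,y-z\rangle\ge0$ for all $y\in\mathcal D$. In particular, $\mathrm{VI}(\mathcal D,\mathcal N)$ is closed and convex.*

**Lemma 2.4** ([11]) *Let $c_k\ge0$, $d_k\in(0,1)$ and $e_k\in\mathbb R$ satisfy $\sum d_k=\infty$ and $c_{k+1}\le(1-d_k)c_k+d_ke_k$. Assume that $\limsup_je_{k_j}\le0$ along every subsequence with $\liminf_j(c_{k_j+1}-c_{k_j})\ge0$. Then $c_k\to0$.*

## 3 Main results

We work under the following conditions.

- **(C1)** $\Omega=\mathrm{VI}(\mathcal D,\mathcal N)\cap\mathrm{Fix}(\mathcal M)$ is nonempty. From now on $\varpi^*=P_\Omega(0)$.
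- **(C2)** $\mathcal N:\mathcal E\to\mathcal E$ is monotone, and Lipschitz continuous on bounded sets.
- **(C3)** $\mathcal M:\mathcal E\to\mathcal E$ is $\rho$-demicontractive, and $I-\mathcal M$ is demiclosed at zero.
- **(C4)** $\mu\in(0,1)$ and $\hbar_1>0$. The numbers $\varsigma_k\in(0,1)$ satisfy $\varsigma_k\to0$ and $\sum\varsigma_k=\infty$, and $0\le\chi_k=o(\varsigma_k)$. The numbers $\sigma_k$ lie in a compact subinterval of $(0,1-\rho)$. Finally, $\beth_k\ge0$ and $P=\sum\beth_k<\infty$.

**Algorithm S** (Inertial subgradient extragradient method; Algorithm 2 of [6])

**STEP 0:** Choose $s_0,s_1\in\mathcal D$.

**STEP 1:** Choose $\ell_k\ge0$ with $\ell_k\|s_k-s_{k-1}\|\le\chi_k$, by any fixed rule depending on $s_0,\dots,s_k$. Put
$$q_k=(1-\varsigma_k)\big[s_k+\ell_k(s_k-s_{k-1})\big].$$

**STEP 2:** Put $r_k=P_{\mathcal D}(q_k-\hbar_k\mathcal Nq_k)$.

**STEP 3:** Put $p_k=P_{\mathcal E_k}(q_k-\hbar_k\mathcal Nr_k)$, where
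$$\mathcal E_k=\{z:\langle q_k-\hbar_k\mathcal Nq_k-r_k,z-r_k\rangle\le0\}.$$

**STEP 4:** Put $s_{k+1}=(1-\sigma_k)p_k+\sigma_k\mathcal Mp_k$.

**STEP 5:** Let $I_k=\langle\mathcal Nq_k-\mathcal Nr_k,p_k-r_k\rangle$. If $I_k\le0$, put $\hbar_{k+1}=\hbar_k+\beth_k$. Otherwise put
$$\hbar_{k+1}=\min\Big\{\hbar_k+\beth_k,\ \frac{\mu(\|q_k-r_k\|^2+\|p_k-r_k\|^2)}{2I_k}\Big\}.$$

**Algorithm T** (Inertial Tseng method; Algorithm 4 of [6])

Steps 0, 1, 2 and 4 are those of Algorithm S.

**STEP 3:** Put $p_k=r_k+\hbar_k(\mathcal Nq_k-\mathcal Nr_k)$.

**STEP 5:** If $\mathcal Nq_k=\mathcal Nr_k$, put $\hbar_{k+1}=\hbar_k+\beth_k$. Otherwise put
$$\hbar_{k+1}=\min\Big\{\hbar_k+\beth_k,\ \frac{\mu\|q_k-r_k\|}{\|\mathcal Nq_k-\mathcal Nr_k\|}\Big\}.$$

We depart from [6] in two small ways. We omit the stopping test $q_k=r_k$, which does not certify (FP) and is never triggered in our counterexamples. We also keep $\sigma_k$ away from $0$ and $1-\rho$, as the proof in [6] implicitly does.

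Write
$$a_k=\|q_k-r_k\|,\qquad b_k=\|p_k-r_k\|,\qquad\lambda_k=\mu\hbar_k/\hbar_{k+1}.$$
Iteration $k$ is called *safe* if $\lambda_k\le1$, and *unsafe* if $\hbar_{k+1}<\mu\hbar_k$. Lemmas 3.1 and 3.3 rest on standard arguments [1, 6, 13]. We prove them because our hypotheses are weaker.

**Lemma 3.1** *Under (C1)–(C4), both algorithms have the following properties.*

(i) *$b_k\le\hbar_k\|\mathcal Nq_k-\mathcal Nr_k\|$ and $\|r_k-\varpi^*\|\le\|q_k-\varpi^*\|+\hbar_k\|\mathcal Nq_k-\mathcal N\varpi^*\|$.*

(ii) *If iteration $k$ is safe, then $\|p_k-\varpi^*\|^2\le\|q_k-\varpi^*\|^2-(1-\lambda_k)a_k^2$.*

(iii) *If $\Theta>0$ and $b_k>\Theta a_k$, then $\hbar_{k+1}\le\frac\mu2(1+\Theta^{-2})\hbar_k$ in Algorithm S, and $\hbar_{k+1}\le\mu\hbar_k/\Theta$ in Algorithm T.*

*Proof* The second bound in (i) follows from $\varpi^*=P_{\mathcal D}(\varpi^*-\hbar_k\mathcal N\varpi^*)$. Lemma 2.3 gives $\langle\mathcal Nr_k,r_k-\varpi^*\rangle\ge0$.

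Consider Algorithm S. Since $r_k=P_{\mathcal E_k}(q_k-\hbar_k\mathcal Nq_k)$, inequality (2.1) gives $b_k^2\le\hbar_kI_k$. This proves the first bound in (i) and, by Step 5, assertion (iii). Since $\varpi^*\in\mathcal D\subset\mathcal E_k$ and $p_k\in\mathcal E_k$,

$$\begin{aligned}\|p_k-\varpi^*\|^2&\le\|q_k-\varpi^*\|^2-\|q_k-p_k\|^2+2\hbar_k\langle\mathcal Nr_k,\varpi^*-p_k\rangle\\&\le\|q_k-\varpi^*\|^2-a_k^2-b_k^2+2\langle q_k-\hbar_k\mathcal Nr_k-r_k,p_k-r_k\rangle\\&\le\|q_k-\varpi^*\|^2-a_k^2-b_k^2+2\hbar_kI_k .\end{aligned}$$

Step 5 gives $2\hbar_kI_k\le\lambda_k(a_k^2+b_k^2)$, and (ii) follows.

In Algorithm T we have $b_k=\hbar_k\|\mathcal Nq_k-\mathcal Nr_k\|\le\lambda_ka_k$, which gives (i) and (iii). Moreover,
$$\langle q_k-p_k,r_k-\varpi^*\rangle=\langle q_k-\hbar_k\mathcal Nq_k-r_k,r_k-\varpi^*\rangle+\hbar_k\langle\mathcal Nr_k,r_k-\varpi^*\rangle\ge0.$$
Hence $\|q_k-\varpi^*\|^2-\|p_k-\varpi^*\|^2\ge a_k^2-b_k^2\ge(1-\lambda_k^2)a_k^2$, which implies (ii). □

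Put $K=\|\varpi^*\|+\sup_k\chi_k/\varsigma_k$. Choose any positive $R_1\ge\max\{K,\|s_1-\varpi^*\|\}$ and define
$$R_{k+1}=\max\{R_k,\|p_k-\varpi^*\|\}.$$
A *majorant* is a positive nondecreasing function $\omega$ on $[R_1,\infty)$ such that $\|\mathcal Nx-\mathcal N\varpi^*\|\le\omega(R)$ whenever $R\ge R_1$ and $\|x-\varpi^*\|\le R$.

**Lemma 3.2** *Under (C1)–(C4), the points $s_k$ and $q_k$ lie within distance $R_k$ of $\varpi^*$, and $R_{k+1}=R_k$ at every safe iteration. If $\omega$ is a majorant and $R_k'=R_k+\hbar_k\omega(R_k)$, then $a_k\le R_k+R_k'$ and*

$$R_{k+1}\le R_k'+b_k\le R_k'+\hbar_k\omega(R_k)+\hbar_k\omega(R_k').\tag{3.1}$$

*Proof* Step 1 gives $\|q_k-\varpi^*\|\le(1-\varsigma_k)\|s_k-\varpi^*\|+\varsigma_kK$, and (2.2) gives $\|s_{k+1}-\varpi^*\|\le\|p_k-\varpi^*\|$. The first assertion follows by induction, and the second from Lemma 3.1(ii). By Lemma 3.1(i), $\|r_k-\varpi^*\|\le R_k'$ and $b_k\le\hbar_k\omega(R_k)+\hbar_k\omega(R_k')$. The remaining bounds follow from the triangle inequality. □

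**Lemma 3.3** *Under (C1)–(C4), if $\sup_kR_k<\infty$, then $s_k\to\varpi^*$ strongly.*

*Proof* Since $\hbar_k\le\hbar_1+P$, all the points $q_k,r_k$ lie in one ball. Let $L>0$ be a Lipschitz constant of $\mathcal N$ on it. The quotients in Step 5 are at least $\mu/L$, so $\hbar_k\ge\min\{\hbar_1,\mu/L\}$. The sequence $\hbar_k-\sum_{j<k}\beth_j$ is nonincreasing. Thus $\hbar_k$ has a positive limit and $\lambda_k\to\mu$.

Put $c_k=\|s_k-\varpi^*\|^2$. Applying $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ with $v=-\varsigma_k\varpi^*$ gives
$$\|q_k-\varpi^*\|^2\le(1-\varsigma_k)c_k+\varsigma_ke_k,\qquad e_k=C\chi_k/\varsigma_k+2\langle\varpi^*,\varpi^*-q_k\rangle,$$
for some constant $C$. By Lemma 3.1(ii) and (2.2), there is $\delta>0$ such that, for large $k$,
$$c_{k+1}\le(1-\varsigma_k)c_k+\varsigma_ke_k-\delta\big(a_k^2+\|\mathcal Mp_k-p_k\|^2\big).$$

Consider a subsequence along which $\liminf(c_{k+1}-c_k)\ge0$. As $e_k$ is bounded, along it we have $a_k\to0$, $\mathcal Mp_k-p_k\to0$ and $b_k\le\hbar_kLa_k\to0$. Any weak cluster point $z$ of the corresponding $q_k$ therefore lies in $\mathcal D\cap\mathrm{Fix}(\mathcal M)$. For $y\in\mathcal D$, monotonicity and Step 2 give
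$$\langle\mathcal Ny,y-r_k\rangle\ge\big\langle\mathcal Nr_k-\mathcal Nq_k+\hbar_k^{-1}(q_k-r_k),\,y-r_k\big\rangle ,$$
and the right side tends to zero along the subsequence. By Lemma 2.3, $z\in\Omega$, so $\langle\varpi^*,\varpi^*-z\rangle\le0$. Hence $\limsup e_k\le0$ along the subsequence, and Lemma 2.4 applies. □

Our counterexamples are *scalar problems*. This means that $\mathcal E=\mathcal D=\mathbb R$, $\mathcal M=I$, and $\mathcal N$ is nondecreasing, locally Lipschitz and zero only at $0$. Such problems satisfy (C1)–(C3). The formula $x\mapsto\mathcal N(\langle x,e\rangle)e$, with $\|e\|=1$, transfers them to any nonzero Hilbert space and gives a sequentially weakly continuous operator.

For a scalar problem with $q_k\ne0$, both algorithms reduce to

$$r_k=q_k-\hbar_k\mathcal Nq_k,\qquad s_{k+1}=q_k-\hbar_k\mathcal Nr_k.$$

Put $\theta_k=\hbar_k|\mathcal Nq_k-\mathcal Nr_k|/|q_k-r_k|$. If $\theta_k=0$, then $\hbar_{k+1}=\hbar_k+\beth_k$. If $\theta_k>1$, then, whatever $\beth_k$ is,

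$$\hbar_{k+1}=\tfrac\mu2(1+\theta_k^{-2})\hbar_k\quad\text{(Algorithm S)},\qquad\hbar_{k+1}=\mu\hbar_k/\theta_k\quad\text{(Algorithm T)}.\tag{3.2}$$

Set
$$\beta=\inf_k(1-\varsigma_k)>0,\qquad\bar\chi=\sup_k\chi_k,\qquad\Lambda=64\beta^{-2}+\bar\chi.$$
Step 1 shows that

$$s_k\ge2\bar\chi\quad\Longrightarrow\quad\beta s_k/2\le q_k\le s_k+\bar\chi\le2s_k.\tag{3.3}$$

In each construction we assign values of $\mathcal N$ as the iteration requests them. We then check that these values belong to one scalar problem.

**Lemma 3.4** *Assume (C4), and let the increments be a prescribed sequence with $0<\beth_{k+1}\le2\beth_k$. For either algorithm there is a scalar problem such that $s_k\to\infty$ from $s_0=s_1=\Lambda^2$, and*

$$|\mathcal Nx|\le\Lambda^{n+2}/\beth_{2n-1}\qquad\text{whenever } n\ge1,\ |x|\le\Lambda^{n+1}.\tag{3.4}$$

*Proof* Put $x_n=\Lambda^{n+1}$ and $J_n=[\beta^2x_n/16,\,3x_n]$. These intervals are disjoint, and $\bar\chi\le\beta x_n/16$. We arrange inductively that $s_{2n-1}=x_n$.

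*Iteration $2n-1$.* By (3.3), $u_n:=q_{2n-1}\in[\beta x_n/2,2x_n]$. Put
$$H_n=\hbar_{2n-1}+\beth_{2n-1},\qquad v_n=\frac{3u_n}{2(\hbar_{2n-1}+H_n)},$$
and let $\mathcal N=v_n$ on $J_n$. Then
$$\hbar_{2n-1}v_n\le\tfrac34u_n\le H_nv_n\le\tfrac32u_n.$$
Hence $r_{2n-1}\in[u_n/4,u_n]\subset J_n$ and $\theta_{2n-1}=0$. It follows that $\hbar_{2n}=H_n$ and $s_{2n}=r_{2n-1}\ge\beta x_n/8$.

*Iteration $2n$.* By (3.3), $q_{2n}\in J_n$. Therefore
$$-3x_n\le r_{2n}=q_{2n}-H_nv_n\le s_{2n}+\bar\chi-H_nv_n=-\tfrac12u_n+\bar\chi\le-\tfrac14u_n,$$
so $r_{2n}\in-J_n$. Let $\mathcal N=-w_n$ on $-J_n$, where $w_n=(x_{n+1}-q_{2n})/H_n$. Then $s_{2n+1}=x_{n+1}$, as required.

*Consistency.* We have
$$\tfrac38\beta x_n\le H_nv_n\le3x_n,\qquad\tfrac12x_{n+1}\le H_nw_n\le x_{n+1},$$
and $H_{n+1}\le H_n+\beth_{2n}+\beth_{2n+1}\le7H_n$. Since $\beta\Lambda\ge64$, both $v_n$ and $w_n$ increase with $n$. Setting $\mathcal N0=0$ and interpolating linearly across the gaps gives a scalar problem. For $|x|\le x_n$ we get $|\mathcal Nx|\le\max\{v_n,w_n\}\le x_{n+1}/H_n$, which implies (3.4). □

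**Theorem 3.5** *Let $\phi:[0,\infty)\to(0,\infty)$ be nondecreasing, and consider either algorithm.*

(a) *Assume (C1)–(C4). If some majorant satisfies*

$$\int_{R_1}^\infty\frac{dR}{\omega(R)}>\frac{3(\hbar_1+P)}{1-\mu},\tag{3.5}$$

*then $s_k\to\varpi^*$ strongly. In particular, this holds from every starting pair if $\mathcal N$ has growth $\phi$ and $\int_1^\infty dR/\phi(R)=\infty$.*

(b) *Suppose that $\int_1^\infty dR/\phi(R)<\infty$. For every admissible choice of the other parameters there are summable increments, a scalar problem of growth $\phi$, and a starting pair for which $s_k\to\infty$.*

*Proof* (a) Put $\Phi(R)=\int_{R_1}^Rdu/\omega(u)$. Since $\omega$ is nondecreasing, $\Phi(R+t\omega(R))\le\Phi(R)+t$ for $t\ge0$. By (3.1), $R_{k+1}\le R_k'+2\hbar_k\omega(R'_k)$, and so
$$\Phi(R_{k+1})\le\Phi(R_k')+2\hbar_k\le\Phi(R_k)+3\hbar_k.$$
At an unsafe iteration, $\hbar_k\le(\hbar_k-\hbar_{k+1})/(1-\mu)$. At a safe one, $R_{k+1}=R_k$. In both cases,
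$$\Phi(R_{k+1})+\frac{3\hbar_{k+1}}{1-\mu}\le\Phi(R_k)+\frac{3\hbar_k}{1-\mu}+\frac{3\beth_k}{1-\mu}.$$
Summing gives $\Phi(R_k)\le3(\hbar_1+P)/(1-\mu)$. By (3.5), the sequence $R_k$ is bounded, and Lemma 3.3 applies.

If $\mathcal N$ has growth $\phi$, then $\omega(R)=B\phi(R+\|\varpi^*\|)$ is a majorant for large $B$, because $\mathcal N$ is bounded on bounded sets. This proves the last assertion.

(b) Put $d_n=\Lambda^n/\phi(\Lambda^n)$. Since $\int_{\Lambda^{n-1}}^{\Lambda^n}dR/\phi(R)\ge(1-\Lambda^{-1})d_n$, we have $\sum d_n<\infty$. Define
$$\beth_k=\sum_{n\ge1}2^{-|k-2n+1|}d_n .$$
This sequence is summable, and it satisfies $0<\beth_{k+1}\le2\beth_k$ and $\beth_{2n-1}\ge d_n$. Lemma 3.4 gives a divergent run. For $\Lambda^n\le|x|\le\Lambda^{n+1}$, inequality (3.4) yields
$$|\mathcal Nx|\le\Lambda^2\phi(\Lambda^n)\le\Lambda^2\phi(|x|).\qquad\square$$

The increments in part (b) depend on $\phi$. We next fix them.

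**Theorem 3.6** *Let $\beth_k=\beth_1k^{-\nu}$ with $\beth_1>0$ and $\nu>1$. Assume (C4), and consider either algorithm.*

(a) *If (C1)–(C3) hold and $\|\mathcal Nx\|=o(\|x\|\log^\nu\|x\|)$ as $\|x\|\to\infty$, then $s_k\to\varpi^*$ strongly from every starting pair.*

(b) *There are a scalar problem of growth $R\log^\nu R$ and a starting pair for which $s_k\to\infty$.*

*Proof* Part (b) follows from Lemma 3.4, because $n=O(\log|x|)$ for $\Lambda^n\le|x|\le\Lambda^{n+1}$.

For (a), put $\alpha=1/(2\nu)$ and $\Psi(g)=\min\{g,g^\alpha\}$ for $g\ge0$. This function is increasing and concave with $\Psi(0)=0$, hence subadditive. It also satisfies
$$\Psi(\mu g)\le\mu^\alpha\Psi(g),\qquad\log(1+g)\le\Psi(g)/\alpha.$$
Put $A=3/(\alpha(1-\mu^\alpha))$, and fix $\varepsilon>0$ with

$$2A\Big(2+\frac1{\nu-1}\Big)(\varepsilon\beth_1)^{1/\nu}\le\frac12.\tag{3.6}$$

Choose $R_1\ge e$ so large that $\omega(R)=\varepsilon R\log^\nu R$ is a majorant. For $\tau>\log R_1$, put $G=\varepsilon(2\tau)^\nu$ and $g_k=G\hbar_k$. We take $\tau$ so large that $1+G(\hbar_1+P)\le e^\tau$.

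Suppose that $R_k\le e^\tau$. Then $R_k'\le(1+g_k)R_k\le e^{2\tau}$, and (3.1) gives $R_{k+1}\le(1+g_k)^3R_k$. At an unsafe iteration $g_{k+1}<\mu g_k$, so
$$\log R_{k+1}-\log R_k\le\tfrac3\alpha\Psi(g_k)\le A\big(\Psi(g_k)-\Psi(g_{k+1})\big).$$
At a safe iteration, $R_{k+1}=R_k$ and $\Psi(g_{k+1})\le\Psi(g_k)+\Psi(G\beth_k)$. Consequently, as long as $R_k\le e^\tau$,

$$\log R_{k+1}\le\log R_1+A\Psi(G\hbar_1)+A\sum_{j\ge1}\Psi(G\beth_j).\tag{3.7}$$

With $\xi=(G\beth_1)^{1/\nu}=2(\varepsilon\beth_1)^{1/\nu}\tau$, we have
$$\sum_{j\ge1}\Psi(G\beth_j)\le\int_0^\infty\min\{(\xi/t)^\nu,(\xi/t)^{1/2}\}\,dt=\Big(2+\frac1{\nu-1}\Big)\xi.$$
Also $\Psi(G\hbar_1)=O(\sqrt\tau)$. By (3.6), the right side of (3.7) is at most $\tau/2+O(\sqrt\tau)$, which is below $\tau$ for large $\tau$. Induction gives $R_k\le e^\tau$ for all $k$, and Lemma 3.3 applies. □

Much faster growth is tolerated when the step size cannot recover additively. For $R\ge1$ and $c>0$, put $\phi_c(R)=R\exp(c\sqrt{\log R})$, and let

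$$\kappa=\begin{cases}\min\{\log(1/\mu),\ \tfrac12\log(2/\mu)\}&\text{for Algorithm S},\\ \log(1/\mu)&\text{for Algorithm T}.\end{cases}$$

**Theorem 3.7** *Assume (C4), and consider either algorithm.*

(a) *Suppose that (C1)–(C3) hold and that $\beth_k\le\eta_k\hbar_k$, where $\eta_k\ge0$ and $\sum\eta_k<\infty$. This includes $\beth_k\equiv0$. If $\mathcal N$ has growth $\phi_c$ with $c^2<8\kappa$, then $s_k\to\varpi^*$ strongly from every starting pair.*

(b) *Let $c^2=8\kappa$. For every choice of the parameters, including the increments, there are a scalar problem of growth $\phi_c$ and a starting pair for which $s_k\to\infty$.*

*Proof* (a) Fix $\kappa'\in(c^2/8,\kappa)$. By Lemma 3.1(iii), there are $\varepsilon\in(0,1)$ and $\Theta>1$ such that

$$b_k>\Theta a_k\quad\Longrightarrow\quad\hbar_{k+1}\le e^{-(2+\varepsilon)\kappa'}\hbar_k.\tag{3.8}$$

Choose $R_1\ge e$ with $c\le2\varepsilon\sqrt{\log R_1}$, and then $B$ such that $\omega=B\phi_c$ is a majorant. Put $y_k=\sqrt{\log R_k}$ and $g_k=B\hbar_ke^{cy_k}$, so that $R_k'=(1+g_k)R_k$. Give iteration $k$ the weight

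$$m_k=\begin{cases}0&\text{if it is safe},\\1&\text{if it is unsafe and }b_k\le\Theta a_k,\\2+\varepsilon&\text{if it is unsafe and }b_k>\Theta a_k,\end{cases}$$

and put $n_k=1+\sum_{j<k}m_j$.

**Claim 1:** There are constants $C_1,C_2$ such that

$$g_k\le C_1e^{cy_k-\kappa'n_k},\tag{3.9}$$

$$y_{k+1}^2-y_k^2\le m_k\min\big\{3g_k,\ (cy_k-\kappa'n_k)_++C_2\big\}.\tag{3.10}$$

By (3.8) and $\mu\le e^{-\kappa'}$, we have $\hbar_{k+1}\le(1+\eta_k)e^{-\kappa'm_k}\hbar_k$ for every $k$. This proves (3.9).

Next, $\sqrt{\log R_k'}\le y_k+\log(1+g_k)/(2y_k)$, and therefore $\hbar_k\omega(R_k')\le g_k(1+g_k)^{1+\varepsilon}R_k$. By (3.1),
$$R_{k+1}/R_k\le1+2g_k+g_k(1+g_k)^{1+\varepsilon}\le\min\{(1+g_k)^3,\ 2(1+g_k)^{2+\varepsilon}\}.$$
If $b_k\le\Theta a_k$, Lemma 3.2 also gives $R_{k+1}/R_k\le(1+2\Theta)(1+g_k)$. Thus, in all three cases,
$$y_{k+1}^2-y_k^2\le m_k\min\{3g_k,\ \log(1+g_k)+\log(1+2\Theta)\}.$$
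Together with (3.9), this gives (3.10).

Assume now, for a contradiction, that $y_k\to\infty$. There are then infinitely many unsafe iterations, so $n_k\to\infty$. Put $z_k=y_k/n_k$ and $z_*=\kappa'/(2c)$.

**Claim 2:** $z_k<z_*$ for infinitely many $k$.

Dividing (3.10) by $2y_k$ gives
$$y_{k+1}-y_k\le m_k\Big[\Big(\frac c2-\frac{\kappa'}{2z_k}\Big)_++\frac{C_2}{2y_k}\Big].$$
For every $z>0$ we have $z+\kappa'/(2z)\ge\sqrt{2\kappa'}>c/2$. Put $2\zeta=\min\{z_*,\sqrt{2\kappa'}-c/2\}>0$. Then
$$\Big(\frac c2-\frac{\kappa'}{2z}\Big)_+\le z-2\zeta\qquad\text{for }z\ge z_*.$$
So, for large $k$ with $z_k\ge z_*$,
$$z_{k+1}-z_k=\frac{y_{k+1}-y_k-z_km_k}{n_{k+1}}\le-\zeta\frac{m_k}{n_{k+1}}.$$
The series $\sum m_k/n_{k+1}$ diverges, because $n_k\to\infty$ with increments at most $3$. Hence $z_k\ge z_*$ cannot hold for all large $k$.

**Claim 3:** The sequence $y_k$ is bounded.

If $z_k<z_*$, then (3.9) gives $g_k\le C_1e^{-\kappa'n_k/2}$. For large $k$, (3.10) then yields $y_{k+1}-y_k\le3m_kg_k\le z_*m_k$, and so $z_{k+1}<z_*$. By Claim 2, $z_k<z_*$ for all $k$ from some $k_0$ on. Therefore
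$$\sum_{k\ge k_0}(y_{k+1}^2-y_k^2)\le3C_1\sum_km_ke^{-\kappa'n_k/2}<\infty,$$
since $m_k\le3$ and $n_k$ rises by at least $1$ whenever $m_k\ne0$. This contradicts $y_k\to\infty$. Thus $R_k$ is bounded, and Lemma 3.3 proves (a).

(b) Put $\gamma=\sqrt{\kappa/2}$, so that $c=4\gamma$, and define
$$X_j=\Lambda^j\exp\big((\gamma j+\sqrt j)^2\big),\qquad j\ge1.$$
Then $X_1\ge2\bar\chi$ and $X_{j+1}\ge\Lambda X_j$. Moreover,
$$\log(X_{j+1}/X_j)=2\gamma^2j+3\gamma\sqrt j+O(1),\qquad c\sqrt{\log X_j}\ge4\gamma^2j+4\gamma\sqrt j.$$
Since $\kappa=2\gamma^2$, it follows that

$$j^2e^{\kappa j}X_{j+1}=O(\phi_c(X_j)).\tag{3.11}$$

We assign $\mathcal Nq_k=v_k>0$ and $\mathcal Nr_k=-w_k<0$ at points $q_k>0>r_k$. Then $\theta_k=1+w_k/v_k>1$, so (3.2) applies and $\hbar_k$ decreases.

*Case 1: $\kappa=\log(1/\mu)$, either algorithm.* Start from $s_0=s_1=X_1$. Given $s_k=X_k$, put
$$w_k=(X_{k+1}-q_k)/\hbar_k,\qquad v_k=k^2w_k.$$
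Then $s_{k+1}=X_{k+1}$. By (3.3), $q_k\le X_{k+1}/32$, and so
$$\tfrac12k^2X_{k+1}\le-r_k\le k^2X_{k+1}.$$
Here $\theta_k=1+k^{-2}$, and (3.2) gives $\hbar_{k+1}\ge\mu\theta_k^{-2}\hbar_k$ for both algorithms. Hence $1/\hbar_k=O(e^{\kappa k})$, and (3.11) yields $w_k\le v_k=O(\phi_c(X_k))$.

*Case 2: $\kappa=\frac12\log(2/\mu)$, Algorithm S.* Start from $s_0=s_1=X_2$. Given $s_k=X_{2k}$, put
$$v_k=(q_k+X_{2k+1})/\hbar_k,\qquad w_k=(X_{2k+2}-q_k)/\hbar_k.$$
Then $r_k=-X_{2k+1}$ and $s_{k+1}=X_{2k+2}$. By (3.2), $\hbar_{k+1}\ge\mu\hbar_k/2$, so $1/\hbar_k=O(e^{2\kappa k})$. Now (3.11) yields $v_k=O(\phi_c(X_{2k}))$ and $w_k=O(\phi_c(X_{2k+1}))$.

In both cases, (3.3) and $\beta\Lambda\ge64$ show that $q_{k+1}\ge4q_k$, that $|r_{k+1}|\ge4|r_k|$, and that $v_k$ and $w_k$ increase. Replacing $R$ by a fixed multiple changes $\phi_c(R)$ by a bounded factor. Hence
$$v_k=O(\phi_c(q_k)),\qquad w_k=O(\phi_c(|r_k|)).$$
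Set $\mathcal N0=0$, let $\mathcal N=v_k$ on $[q_k,q_{k+1}/2]$ and $\mathcal N=-w_k$ on $[r_{k+1}/2,r_k]$, and interpolate linearly elsewhere. This is a scalar problem of growth $\phi_c$, and its iterates tend to infinity. □

## 4 Illustrations

**Example 4.1** Let $\mathcal E=L^2([0,1])$, let $A$ be a bounded monotone linear operator, let $f\in\mathcal E$, and put
$$\mathcal Nu=Au+\log(1+\|u\|^2)\,u-f.$$
The middle term is the gradient of a convex function, so (C2) holds. The operator is not globally Lipschitz continuous, so the theorems of [6] do not cover it. It has growth $R\log R$. By Theorem 3.5, both algorithms converge strongly whenever (C1), (C3) and (C4) hold.

**Example 4.2** The table gives the critical constant $\sqrt{8\kappa}$ of Theorem 3.7, to two decimals, for the values of $\mu$ used in the experiments of [6].

| $\mu$ | 0.33 | 0.44 | 0.55 | 0.75 |
|---|---|---|---|---|
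| Algorithm S | 2.68 | 2.46 | 2.19 | 1.52 |
| Algorithm T | 2.98 | 2.56 | 2.19 | 1.52 |

Algorithm T has the strictly larger threshold precisely when $\mu<1/2$. The reason is visible in (3.2). However large $\theta_k$ is, Algorithm S retains at least the fraction $\mu/2$ of its step size.

**Example 4.3** Divergence also occurs for familiar operators. Consider the scalar problem $\mathcal Nx=|x|^{m-1}x$ with $m>1$. For $q_k>0$, put $g_k=\hbar_kq_k^{m-1}$. If $q_k\ge2\bar\chi$ and $g_k\ge2$, then
$$r_k=-(g_k-1)q_k,\qquad\theta_k=1+(g_k-1)^m\le g_k^m,\qquad s_{k+1}=\big(1+g_k(g_k-1)^m\big)q_k.$$
By (3.3), $q_{k+1}\ge\beta2^{-m-1}g_k^{m+1}q_k$. By (3.2), there is a constant $C>0$ such that
$$g_{k+1}\ge Cg_k^{m^2}\quad\text{(Algorithm S)},\qquad g_{k+1}\ge Cg_k^{m^2-m}\quad\text{(Algorithm T)}.$$
When the exponent exceeds $1$ and $g_1$ is large, induction gives $g_{k+1}\ge g_k$ and $q_{k+1}\ge2q_k$. So, from all sufficiently large $s_1$, Algorithm S diverges for every $m>1$, and Algorithm T diverges for every $m>(1+\sqrt5)/2$. In the other direction, for $\mathcal Nx=x^3$, condition (3.5) guarantees convergence whenever $(\hbar_1+P)R_1^2<(1-\mu)/6$.

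## 5 Conclusion

Under (C1)–(C4), global Lipschitz continuity can be replaced by a growth condition in both self-adaptive algorithms of [6], and weak sequential continuity of $\mathcal N$ is not needed. For arbitrary summable increments, the exact condition is Osgood's. For increments of order $k^{-\nu}$, the boundary lies at $R\log^\nu R$. For zero or relatively summable increments, it lies at $R\exp\sqrt{8\kappa\log R}$, and the critical constant belongs to the divergent side. None of these thresholds depends on the inertial, shrinkage or relaxation parameters.

The restriction arises because unsafe iterations are accepted. If one uses $q_k$ in place of $p_k$ in Step 4 at those iterations, as a backtracking search would, the iterates stay bounded. The proof of Lemma 3.3 then gives strong convergence without any growth condition.
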